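# Paving a dictionary with supports recovered by Basis Pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many pieces a support, or a whole dictionary, must be cut into before Basis Pursuit recovers every absolutely summable expansion on each piece. Consider a finite or countable dictionary of unit vectors with Bessel bound $B$ and coherence $\mu$. Three pieces suffice for every support whose squared 2-Babel function, tested on atoms inside and outside the support, is at most $c/\log 2B$. This includes every support of size at most $c/(\mu^2\log 2B)$. If $\mu<1$, the entire dictionary is a finite union of recoverable pieces, which is an analogue of the Feichtinger conjecture for Basis Pursuit. For fixed $\mu\in[\frac1{k+1},\frac1k)$, the worst-case number of pieces is $B^{1+1/k}$ up to logarithmic factors. For $0<\mu\le c/\log 2B$, it is of order $B\log 2B$. We prove that the partitions exist, without giving an efficient construction.

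*Key words and phrases.* Basis pursuit, null space property, Babel function, Feichtinger conjecture, discrepancy, time-frequency dictionaries.

## 1. Introduction

Consider a finite or countable family $\mathbf\Phi=[\mathbf g_i]_{i\in F}$ of unit vectors in a real or complex Hilbert space. It is a *besselian dictionary with bound $B$* if $\mathbf\Phi x=\sum_i x_i\mathbf g_i$ satisfies $\|\mathbf\Phi x\|^2\le B\|x\|_2^2$. Call $S\subseteq F$ *recoverable* if every $x\in\ell^1(F)$ supported in $S$ is the unique representation of $\mathbf\Phi x$ of least $\ell^1$-norm, so that Basis Pursuit finds it. This is equivalent to the null space property [6, 8]:
$$\|h_S\|_1<\|h_{S^c}\|_1\qquad\text{for all nonzero }h\in\ell^1(F)\text{ with }\mathbf\Phi h=0. \tag{1}$$

The classical sufficient condition is $|S|<\frac12(1+1/\mu)$, where $\mu=\mu(\mathbf\Phi)=\sup_{i\ne j}|\langle\mathbf g_i,\mathbf g_j\rangle|$ is the coherence [6, 8]. To use more of the structure of the support, Borup, Gribonval and Nielsen [1] worked with the setwise $p$-Babel function
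$$\mu_p(\mathbf\Phi,I)=\sup_{j\notin I}\Big(\sum_{i\in I}|\langle\mathbf g_i,\mathbf g_j\rangle|^p\Big)^{1/p}.$$
Write $\mathbf\Phi_I=[\mathbf g_i]_{i\in I}$. By an argument going back to Tropp [20], $I$ is recoverable when
$$\mu_1(\mathbf\Phi,I)+\sup_{\ell\in I}\mu_1(\mathbf\Phi_I,I\setminus\{\ell\})<1. \tag{2}$$
In [1] this is verified for certain infinite supports in a union of a wavelet basis and a Wilson basis. These supports have fewer than $2^{j/2}$ atoms, up to a constant, in each time-frequency block of dimension $2^j$.

Larger supports are usually reached through randomness. The results of [2, 21] use random supports and signs, under hypotheses involving $\log|F|$. Chen, Zhang, Ji, Dong and Liu recently obtained recovery on random supports of linear size for randomly subsampled bounded unitary matrices [4]. They also obtained the Gaussian phase transition for deterministic matrices with sufficiently flat row-space projection, again with random supports and signs [5]. Schnass [18] studies the conditioning of random subdictionaries of a coherent dictionary. Specially designed matrices can also pass the square-root barrier [13]. None of these results gives recoverable partitions of an arbitrary infinite, coherent dictionary.

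Frame theory suggests another kind of statement. The Feichtinger conjecture [3], proved by Marcus, Spielman and Srivastava [14], says that every besselian dictionary is a finite union of Riesz sequences. However, the Riesz property concerns only the atoms in $S$, whereas (1) compares them with all the other atoms. We prove partition theorems for (1). The relevant quantity is the quadratic counterpart of (2):
$$\nu(\mathbf\Phi,I):=\max\Big\{\mu_2(\mathbf\Phi,I),\ \sup_{\ell\in I}\mu_2(\mathbf\Phi_I,I\setminus\{\ell\})\Big\}=\sup_{j\in F}\Big(\sum_{i\in I\setminus\{j\}}|\langle\mathbf g_i,\mathbf g_j\rangle|^2\Big)^{1/2}.$$

Two examples show what can be expected. First, let $\mathbf\Phi_{FD}$ be the union of the Dirac and Fourier bases of $\mathbb C^N$, where $N$ is a square. Here $B=2$. The Dirac comb gives a null vector $h$ whose support $I$ consists of $\sqrt N$ atoms from each basis, and $\nu(\mathbf\Phi_{FD},I)^2=N^{-1/2}$. If two sets cover $I$, one of them carries at least half of $\|h\|_1$. Thus a support with arbitrarily small $\nu$ need not be a union of two recoverable sets.

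Second, take the orthogonal sum of infinitely many copies of this example, with $N$ fixed. This does not change $\nu$. An independent uniform colouring with finitely many colours almost surely puts an entire copy of $I$ in one class. So a good partition cannot, in general, be chosen at random.

Our main results are as follows.

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Let $\mathbf\Phi$ be besselian with bound $B$, and let $I\subseteq F$ be a finite or infinite set with*
$$\nu(\mathbf\Phi,I)^2\le\frac{c}{\log 2B}. \tag{3}$$
*Then $I$ is a disjoint union of three recoverable sets. Each of these sets $S$ satisfies*
$$\|h_S\|_1\le\tfrac23\|h_{S^c}\|_1+3\|\mathbf\Phi_I^*\mathbf\Phi h\|_1,\qquad h\in\ell^1(F). \tag{4}$$

The number three is optimal by the first example. Section 3.1 shows that the order $1/\log 2B$ is optimal too. Since $\nu^2\le|I|\mu^2$, the theorem applies to *every* support of size at most $c/(\mu^2\log 2B)$. In the setting of [1], it allows a fixed small proportion of each time-frequency block (Corollary 1).

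Let $r(B,\mu)$ be the least $r$ such that every dictionary with bound $B$ and coherence at most $\mu$ is a union of $r$ recoverable sets. Put $r(B,\mu)=\infty$ if there is no such $r$.

**Theorem 2.** *Every besselian dictionary with $\mu(\mathbf\Phi)<1$ is a finite union of recoverable sets. More precisely, the following hold for $B\ge1$.*

*(a) If $k\ge1$ is an integer and $\frac1{k+1}\le\mu<\frac1k$, then*
$$c_k\Big(\frac{B}{\log 2B}\Big)^{1+1/k}\le r(B,\mu)\le C_\mu B^{1+1/k},$$
*with positive constants depending only on their subscripts. For $k=1$, the logarithm can be omitted.*

*(b) There are absolute constants $c,C>0$ such that, for $0<\mu\le c/\log 2B$,*
$$cB\log 2B\le r(B,\mu)\le CB\log 2B.$$

*(c) For every $s$, there is a dictionary with bound $2$ and coherence $1$ in which all sets of size at most $s$ are recoverable, but which is not a finite union of recoverable sets.*

## 2. Partitions of a besselian dictionary

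### 2.1. The Gram matrix

Put $H=\mathbf\Phi^*\mathbf\Phi-\mathrm{Id}$, and let $H_I$ consist of the rows of $H$ indexed by $I$. Then
$$h_I=\mathbf\Phi_I^*\mathbf\Phi h-H_Ih. \tag{5}$$
Every row and column of $H$ has squared $\ell^2$-norm at most $B$. This is our only use of the Bessel bound. The columns of $H_I$ have $\ell^2$-norm at most $\nu(\mathbf\Phi,I)$. Throughout, an inequality with infinite right-hand side is regarded as true.

For $\nu>0$, write
$$\omega=\omega(\nu,B):=\nu\sqrt{\log(2+B/\nu^2)}.$$
Since $2+B\log 2B\le(2B)^2$, we have
$$\omega^2\le2\kappa\log(e/\kappa)\qquad\text{if }\nu^2=\kappa/\log 2B,\quad 0<\kappa\le1. \tag{6}$$
In particular, $\omega\to0$ as $\kappa\to0$, uniformly in $B$.

### 2.2. Sketch with random signs

For a null vector, (5) reads $h_I=-Ah$ with $A=H_I$. We therefore seek signs $\varepsilon_i$ for which $\sum_i\varepsilon_i|(Ax)_i|$ is small for all $x$ at once. In a finite dictionary, random signs and the contraction principle give a bound of order $\nu\sqrt{\log|F|}\,\|x\|_1$. A related comparison is used in [4].

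To remove $|F|$, we allow an additional error equal to a small multiple of $\|Ax\|_1$. We then use the total variation method with which Guo, Fang and Lu [9] solved the Komlós problem, in the form given by Karingula and Lovett [12]. That method balances linear forms. We adapt it to absolute values by dilating and eroding a distribution along segments. This step was suggested by the use of Minkowski subtraction in the $\ell^1$-sparsification theorem of Reis and Rothvoss [16].

### 2.3. Balancing absolute values

All distributions in this subsection are finitely supported probability distributions. Denote the mean of $P$ by $\overline P$, and put
$$\Delta(P,u):=\tfrac12\sum_y|P(y)-P(y-u)|.$$
Proofs of the next three lemmata are in Appendix A. The first is [12, Lemma 1.4].

**Lemma 1.** *Let $P$ be a distribution on $\mathbb R^n$ with $\Delta(P,6u_i)\le\frac13$ for $i=1,\dots,m$. Then there are signs $\varepsilon_i=\pm1$ such that $\overline P+\sum_i\varepsilon_iu_i\in\operatorname{conv}(\operatorname{supp}P)$.*

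**Lemma 2.** *Let $P$ be a distribution on $\mathbb R^n$ with $\Delta(P,v_i)\le\tau\le1/2100$ for $i=1,\dots,m$. Put $q(x)=\max_{y\in\operatorname{supp}P}|\langle y,x\rangle|$. Then there are signs such that*
$$\Big|\sum_i\varepsilon_i|\langle v_i,x\rangle|\Big|\le840\,\tau\sum_i|\langle v_i,x\rangle|+q(x)\qquad\text{for all }x\in\mathbb R^n.$$

**Lemma 3.** *Let $v_1,\dots,v_m\in\mathbb R^n$ satisfy $\sum_jv_{ij}^2\le B$ for all $i$ and $\sum_iv_{ij}^2\le\nu^2$ for all $j$. For every $\tau>0$, there is a distribution $P$ on $\{y:\|y\|_\infty\le4\omega/\tau\}$ with $\Delta(P,v_i)\le\tau$ for all $i$.*

Together they give our main estimate. For linear discrepancy under row and column constraints, compare Harvey [10].

**Proposition 1.** *Let $A=(A_{ij})_{i\in I,j\in F}$ be a real or complex matrix with at most countable index sets. Suppose its rows have squared $\ell^2$-norm at most $B$, and its columns have squared $\ell^2$-norm at most $\nu^2$. For $0<\theta\le\frac13$ and $n\ge1$, there is a partition of $I$ into $2^n$ possibly empty sets $S$ such that*
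$$\|(Ax)_S\|_1\le\Big(\frac{1+\theta}2\Big)^n\|Ax\|_1+\frac{C_0\,\omega}{\theta}\|x\|_1,\qquad x\in\ell^1(F), \tag{7}$$
*where $C_0=12000$.*

*Proof.* Suppose first that $I$ and $F$ are finite. It suffices to treat complex scalars. Identify $\mathbb C^F$ with $\mathbb R^{2|F|}$ and define $v_i$ by $\langle v_i,x\rangle=\operatorname{Re}(Ax)_i$. These vectors satisfy the hypotheses of Lemma 3. Lemmas 3 and 2, with $\tau=\theta/840$, give signs such that
$$\Big|\sum_i\varepsilon_i|\operatorname{Re}(Ax)_i|\Big|\le\theta\sum_i|\operatorname{Re}(Ax)_i|+\frac{4\sqrt2\,\omega}{\tau}\|x\|_1.$$
Replace $x$ by $\zeta x$ and average over $|\zeta|=1$. The average of $|\operatorname{Re}\zeta z|$ is $\frac2\pi|z|$. Since $840\sqrt2\,\pi<4000$, the sets $I_\pm=\{i:\varepsilon_i=\pm1\}$ satisfy
$$\|(Ax)_{I_\pm}\|_1\le\frac{1+\theta}2\|Ax\|_1+\frac{4000\,\omega}\theta\|x\|_1. \tag{8}$$

If $I$ is finite and $F$ is infinite, exhaust $F$ by finite sets. One partition of $I$ works for infinitely many of them. It satisfies (8) for all finitely supported $x$, and hence for all $x\in\ell^1$ by continuity.

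If $I$ is infinite, exhaust it by finite sets and pass to a subsequence along which every sign stabilizes. Deleting rows only decreases the right-hand side of (8). Fatou's lemma therefore gives (8) for the limiting partition.

Finally, apply (8) repeatedly to the submatrices obtained. The additive errors form a geometric series of ratio at most $\frac23$, which gives (7). □

### 2.4. Three pieces

*Proof of Theorem 1.* Apply Proposition 1 to $A=H_I$, with $\nu^2=c/\log 2B$, $\theta=1/100$ and $n=3$. By (6), we can choose $c$ so that $300\,C_0\omega\le0.01$. Merge the eight sets into three groups, of three, three and two sets. Since $\frac38(1.01)^3<0.39$, the union $S$ of each group satisfies
$$\|(Ah)_S\|_1\le0.39\|Ah\|_1+0.01\|h\|_1.$$
Put $z=\mathbf\Phi_I^*\mathbf\Phi h$. By (5), $\|Ah\|_1\le\|z\|_1+\|h\|_1$, and
$$\|h_S\|_1\le\|z\|_1+\|(Ah)_S\|_1\le1.39\|z\|_1+0.4\|h\|_1.$$
Rearranging gives (4), which implies (1). □

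### 2.5. Upper bound on the number of pieces

A whole dictionary may have correlations close to one, so no partition of it need satisfy (3). We first distribute the large correlations by a colouring, which is a weighted version of the frugal colourings of Hind, Molloy and Reed [11]. The proof is in Appendix A.

**Lemma 4.** *Let $\mathbf\Phi$ have bound $B$ and coherence $\mu$. Let $0<\gamma\le1$, $D=B/\gamma^2$, $\lambda>1$ and $\beta\ge1$, and let $k\ge1$ be an integer. Suppose that $\mu\le\gamma$ or $\beta\ge4D^{1+1/k}$. Then $F$ has a partition into at most $\lceil2\beta\rceil$ sets $I$, for each of which $H_I=L+L'+A$ with the following properties.*

*(i) The columns of $L$ have $\ell^1$-norm at most $k\mu$, and those indexed by $I$ vanish. If $\mu\le\gamma$, then $L=0$.*

*(ii) The columns of $L'$ have $\ell^1$-norm at most*
$$\alpha:=2\gamma\Big(1+\frac{\log(128D)}{\log\lambda}\Big).$$

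*(iii) The rows of $A$ have squared $\ell^2$-norm at most $B$, and its columns have squared $\ell^2$-norm at most $4e\lambda B/\beta$.*

The upper bounds in Theorem 2 follow from the next result. For Theorem 2(a), take $\epsilon=(1-k\mu)/2$.

**Theorem 3.** *Let $\mathbf\Phi$ have bound $B$ and coherence $\mu\le1/k$, where $k\ge1$ is an integer, and let $0<\epsilon<1$. Then $F$ has a partition into at most $C(k,\epsilon)B^{1+1/k}$ sets $S$ satisfying*
$$\|h_S\|_1\le\rho\|h_{S^c}\|_1+3\|\mathbf\Phi^*\mathbf\Phi h\|_1,\qquad h\in\ell^1(F), \tag{9}$$
*with $\rho=k\mu+\epsilon$. If $\mu\le c/\log 2B$, then $CB\log 2B$ sets suffice, with $\rho=\frac12$. Here $c$ and $C$ are absolute constants.*

*Proof.* Put $\delta=\epsilon/4$. Choose $n$ with $3(2/3)^n\le\delta/3$. Using (6), choose $\kappa=\kappa(\delta)$ such that $3C_0\omega\le\delta/3$ whenever $\nu^2=\kappa/\log 2B$. We need parameters in Lemma 4 for which
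$$\alpha\le\delta/3,\qquad 4e\lambda B/\beta\le\kappa/\log 2B. \tag{10}$$

For the first assertion, take $\lambda=(2B)^{1/(2k)}$ and $\beta=KB^{1+1/k}$. Then
$$\alpha\le2\gamma\big(1+2k+2k\log_2(64/\gamma^2)\big),\qquad \frac{4e\lambda B}{\beta}\le\frac{8e}{K}B^{-1/(2k)}.$$
So (10) holds if we first choose $\gamma$ small and then $K$ large, both depending only on $k$ and $\epsilon$. Taking $K\ge4\gamma^{-4}$ also ensures that $\beta\ge4D^{1+1/k}$.

Fix a class $I$ from Lemma 4. Split it into $2^n$ sets $S$ by applying Proposition 1 to $A$ with $\theta=\frac13$. Put $z=\mathbf\Phi^*\mathbf\Phi h$. We have
$$h_I=z_I-Lh-L'h-Ah,\qquad \|Lh\|_1\le k\mu\|h_{S^c}\|_1,\qquad\|L'h\|_1\le\tfrac\delta3\|h\|_1.$$
It follows that $\|Ah\|_1\le\|z\|_1+3\|h\|_1$. By (7),
$$\|(Ah)_S\|_1\le\|z\|_1+\tfrac{2\delta}3\|h\|_1.$$
Consequently,
$$\|h_S\|_1\le k\mu\|h_{S^c}\|_1+\delta\|h\|_1+2\|z\|_1.$$
This gives (9), since $(k\mu+\delta)/(1-\delta)\le k\mu+\epsilon$ and $2/(1-\delta)\le3$. The number of sets is at most $2^n\lceil2\beta\rceil$.

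For the second assertion, take $\epsilon=\frac12$, $\gamma=c/\log 2B$, $\lambda=e$ and $\beta=KB\log 2B$. Then $\alpha=O(c\log(e/c))$ uniformly in $B$. Hence (10) holds with absolute constants $c$ and $K$. Now $L=0$, so the same calculation applies without the term $k\mu$. □

Inequalities (4) and (9) also give stability. Suppose that (9) holds with $\rho<1$, and that $\|x'\|_1\le\|x\|_1<\infty$. The vector $h=x'-x$ satisfies $\|h_{S^c}\|_1\le\|h_S\|_1+2\|x_{S^c}\|_1$. Therefore
$$\|x'-x\|_1\le\frac{4\|x_{S^c}\|_1+6\|\mathbf\Phi^*\mathbf\Phi(x'-x)\|_1}{1-\rho}.$$

### 2.6. Time-frequency dictionaries

Let $\mathbf\Phi$ be the dictionary of [1, Section 2]. It is the union of a compactly supported orthonormal wavelet basis $\{\phi_l\}\cup\{\psi_{j,l}\}_{j\ge0}$ and an orthonormal basis
$$g_{n,m}(t)=\sqrt2\,g(t-n)\cos\big(\pi(m+\tfrac12)(t-n)\big),\qquad n\in\mathbb Z,\ m\ge0.$$
The window $g$ is smooth and compactly supported. The Fourier transforms of $\phi,\psi,g$ are $O((1+|\xi|)^{-a})$ for some $a>1$.

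A *block of scale $j$* is a set of the form $\{\psi_{j,l}:2^jn\le l<2^j(n+1)\}$ or $\{g_{n,m}:2^j\le m<2^{j+1}\}$. Let $N_j(I)$ be the largest number of atoms of $I$ in such a block. The recovery condition of [1] is that $\sum_j2^{-j/2}N_j(I)$ be small.

**Corollary 1.** *There is $K>0$, depending only on $\phi,\psi,g$, with the following property. If $I$ contains no atom $\phi_l$ or $g_{n,0}$, and*
$$\sup_{j\ge0}2^{-j}N_j(I)\le K,$$
*then $I$ is a union of three recoverable sets.*

*Proof.* With $t=2^{-j}(m+1)$, we have
$$|\langle\psi_{j,l},g_{n,m}\rangle|^2\le C2^{-j}\min(t^2,t^{-2}).$$
The bound with $t^{-2}$ follows from the estimate $|\langle\psi_{j,l},g_{n,m}\rangle|\le C2^{-j/2}(1+2^{-j}m)^{-a}$ of [1, Lemma 2]. That estimate also holds for $\phi_l$, with $j=0$. The bound with $t^2$ follows from $\int\psi=0$ and $\|g_{n,m}'\|_\infty\le C(m+1)$.

An atom of one basis overlaps in time with a bounded number of blocks of each scale in the other basis. The sum of the squared correlations of $g_{n,m}$ with the other atoms of $I$ is therefore at most
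$$CK\sum_j\min\big(4^{-j}(m+1)^2,\ 4^j(m+1)^{-2}\big)\le C'K.$$
For $\psi_{j,l}$, or for $\phi_l$ with $j=0$, the sum is at most $CK\sum_{j'}2^{j'-j}4^{-|j'-j|}\le C'K$. Thus $\nu(\mathbf\Phi,I)^2\le C'K$, and Theorem 1 applies with $B=2$. □

**Example 1.** Theorem 2 needs no smoothness or decay. Let $g\in L^2(\mathbb R^d)$ have norm one. The modulus of its ambiguity function is continuous, vanishes at infinity, and is less than one away from the origin. Hence every besselian Gabor system over a uniformly separated set is a finite union of recoverable sets.

Similarly, let $E\subseteq\mathbb T$ have positive measure. The normalized exponentials in $L^2(E)$ have bound $1/|E|$ and coherence $\sup_{n\ne0}|\widehat{1_E}(n)|/|E|<1$. So $\mathbb Z$ has a finite partition with the following property. Any absolutely convergent Fourier series with spectrum in one piece is the unique extension of its restriction to $E$ whose coefficients have least $\ell^1$-norm.

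## 3. Lower bounds

We now complete the proof of Theorem 2. The examples are real, and they remain examples after complexification. In (a) and (b) we may assume that $B$ is large, since $r(B,\mu)\ge1$.

### 3.1. The logarithm

We use the known inradius estimate for Gaussian polytopes, due to Gluskin [7], and include the short argument. Fix a large integer $M$. Let $\Gamma$ be an $Md\times d$ standard Gaussian matrix, and let the atoms be its normalized rows. Fix a set $I$ of $\lceil49d/\log M\rceil$ rows. As $d\to\infty$, standard Gaussian and chi-square tail bounds show that, with probability tending to one, all rows have norm $(1+o(1))\sqrt d$ and
$$\|\Gamma\|\le3\sqrt{Md},\qquad\|\mathbf\Phi\|^2\le10M,\qquad\mu(\mathbf\Phi)=o(1),\qquad\nu(\mathbf\Phi,I)^2\le\frac{50}{\log M}.$$

Put $t=\frac12\sqrt{\log M}\ge1$. For a fixed unit vector $\eta$, each coordinate of $\Gamma\eta$ exceeds $2t$ in modulus with probability at least $M^{-2/3}$. By Chernoff's inequality, at least $d$ coordinates do so, except with probability $\exp(-M^{1/3}d/8)$. For large $M$, a union bound makes this hold throughout a $1/(3\sqrt M)$-net of the sphere with at most $(9\sqrt M)^d$ points.

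Passing from a unit vector to a nearest net point changes $\Gamma\eta$ by at most $\sqrt d$ in $\ell^2$. One of the $d$ large coordinates therefore changes by at most one. Hence $\|\Gamma\eta\|_\infty\ge t\|\eta\|$ for all $\eta$. By duality, every $X\in\mathbb R^d$ has a representation of $\ell^1$-norm at most $2\sqrt d\,\|X\|/t$.

Let $S$ be recoverable, and choose signs with $\|\sum_{i\in S}\sigma_i\mathbf g_i\|\le\sqrt{|S|}$. Then $|S|\le2\sqrt{d|S|}/t$, so
$$|S|\le16d/\log M.$$
At least $M\log M/16$ recoverable sets are needed to cover the dictionary. Taking $M=\lfloor B/10\rfloor$ proves the lower bound in (b). Moreover, three recoverable sets cannot cover $I$, so (3) is sharp up to its constant.

### 3.2. The exponent $1+1/k$

For $k=1$, take the atoms $\mathbf g_{ab}=(e_a-e_b)/\sqrt2$ for $1\le a<b\le n$. They have bound $n/2$ and coherence $\frac12$. With the convention $\mathbf g_{ba}=-\mathbf g_{ab}$, the identities
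$$\mathbf g_{ab}+\mathbf g_{bc}=\mathbf g_{ac},\qquad\mathbf g_{ab}+\mathbf g_{cd}=\mathbf g_{ad}+\mathbf g_{cb}$$
show that no pair of atoms is recoverable. Thus $r(n/2,\frac12)\ge\binom n2$.

For general $k$, let $D$ be a large integer, and put
$$n=D^4,\qquad u=\big\lceil Kn(\log D/D)^{1/k}\big\rceil,$$
where $K$ is large in terms of $k$. Then $D^3\le u\le n/2$ for large $D$. Choose each $(k+1)$-subset of $\{1,\dots,n\}$ as an edge, independently, with probability $p=D/\binom{n-1}k$. The following hold with probability tending to one as $D\to\infty$.

- Every degree is at most $2D$, and there are $(1+o(1))nD/(k+1)$ edges. This follows from Chernoff's inequality.
- At most $D^3$ edges share two or more vertices with another edge. Indeed, the expected number of such pairs of edges is $O_k(n^{2k}p^2)=O_k(D^2)$.
- Every set of $u$ vertices contains at least $20u\log D$ edges. Indeed, the expected number is $p\binom u{k+1}\ge40u\log D$ by the choice of $K$. The failure probability is at most $D^{-5u}$ for each of at most $D^{4u}$ sets.

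Delete the edges in the second item. At least $nD/(2k+2)$ edges remain, and every set of $u$ vertices still contains more than $u$ of them. For each remaining edge $E$, take the atom $\mathbf g_E=(k+1)^{-1/2}1_E$. The coherence is at most $1/(k+1)$. By the Cauchy–Schwarz inequality,
$$\sum_E|\langle\eta,\mathbf g_E\rangle|^2\le\sum_E\sum_{v\in E}\eta_v^2\le2D\|\eta\|^2,$$
so the dictionary has bound $2D$.

Let $S$ be recoverable. Its atoms are linearly independent, so $|S|\le n$. By compactness, there is $\rho<1$ with $\|h_S\|_1\le\rho\|h_{S^c}\|_1$ on $\ker\mathbf\Phi$. Fix $\sigma\in\{\pm1\}^S$. The functional $h_{S^c}\mapsto-\langle\sigma,h_S\rangle$, defined for $h\in\ker\mathbf\Phi$, has norm at most $\rho$. The Hahn–Banach theorem gives $b$ with $\|b\|_\infty\le\rho$ and $(\sigma,b)\perp\ker\mathbf\Phi$. Thus there is $\eta\in\mathbb R^n$ whose average over $E$ equals $\sigma_E$ for $E\in S$, and lies in $(-1,1)$ for every other edge.

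Put $U_\pm=\{v:\pm\eta_v\ge1\}$. Every edge contained in $U_+$ or in $U_-$ belongs to $S$. Linear independence then forces $|U_\pm|<u$. Let $\eta'$ equal $\eta$ on $U_+\cup U_-$ and zero elsewhere. The deleted entries have modulus less than one, so
$$\sigma_E\sum_{v\in E}\eta'_v>0\qquad(E\in S).$$
Every sign pattern on $S$ is therefore produced by a vector supported on at most $2u$ vertices. For a fixed set of $2u$ vertices, $|S|$ linear forms have at most $(|S|+1)^{2u}$ strict sign patterns. Hence
$$2^{|S|}\le n^{2u}(n+1)^{2u},$$
and $|S|=O(u\log D)$. Dividing the number of edges by this bound gives
$$r\big(2D,\tfrac1{k+1}\big)\ge c_k(D/\log D)^{1+1/k}.$$
This proves the lower bound in (a).

### 3.3. Coherence one

Given $M\ge2$, take a dictionary $U=[\mathbf u_i]$ of $N=Md$ unit vectors in $\mathbb R^d$ with coherence less than $1/(2s)$. Such dictionaries exist for large $d$, as in Section 3.1. Define
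$$\mathbf g_i^\pm=\big(\sqrt{1-1/N}\,e_i,\ \pm N^{-1/2}\mathbf u_i\big)\in\mathbb R^N\oplus\mathbb R^d.$$
Since $\|U\|^2\le N$, we have
$$\|\mathbf\Phi(x^+,x^-)\|^2\le\|x^++x^-\|_2^2+\|x^+-x^-\|_2^2,$$
so the bound is $2$. The null vectors are $(x,-x)$ with $Ux=0$. Sets of size at most $s$ satisfy (1), because they do so for $U$.

A set of more than $2d$ atoms involves linearly dependent vectors $\mathbf u_i$. It therefore carries at least half of the norm of some nonzero null vector. So at least $M$ recoverable sets are needed to cover this dictionary. The orthogonal sum over all $M$ proves (c), and completes the proof of Theorem 2. □

## 4. Conclusion

Small 1-Babel functions make a support recoverable. We have shown that the quadratic condition (3) makes it a union of three recoverable supports. We have also shown that every besselian dictionary of coherence less than one has a finite recoverable partition, and found the exponent of $B$ in the worst-case number of pieces.

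Recovery here concerns a signal supported on one piece, although Basis Pursuit searches the full dictionary and need not know the partition. There is no corresponding result for correct atom selection by Matching Pursuit. In $\mathbf\Phi_{FD}$, a sum of more than $\sqrt N$ spikes correlates more strongly with the constant atom than with any spike.

We leave open the logarithmic gap in Theorem 2(a) for $k\ge2$, and the efficient construction of the partitions.

## Appendix A. Balancing and colouring estimates

We use an observation from [12]. Suppose an operation on nonnegative, finitely supported functions preserves order and total mass, and commutes with translation by $u$. Then it does not increase $\Delta(\cdot,u)$. To see this, apply it to $\min(Q,Q(\cdot-u))$, which has mass $1-\Delta(Q,u)$. When the operation adds a coordinate, $u$ is identified with $(u,0)$.

*Proof of Lemma 1 (following [12]).* We use induction on $m$, in all dimensions at once. The case $m=0$ is clear. Put $u=u_m$ and
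$$Q(z,0)=\tfrac12\max_\pm P(z\pm3u),\qquad Q(z,1)=\tfrac12\min_\pm P(z\pm3u).$$
This distribution has mean $(\overline P,b)$, where $b=\frac12(1-\Delta(P,6u))\ge\frac13$. By the observation and the induction hypothesis, some distribution on $\operatorname{supp}Q$ has mean $(\overline P+\sum_{i<m}\varepsilon_iu_i,\ b)$.

Move its mass at each point $(z,0)$ to a point $z\pm3u$ in $\operatorname{supp}P$. This changes the mean of $z$ by $au$, where $|a|\le2$. The points $(z,1)$ have total mass $b$, and for them both $z\pm3u$ lie in $\operatorname{supp}P$. Dividing their mass between these two points can change the mean by any $a'u$ with $|a'|\le1$. Choose $a'$ so that $a+a'=\pm1$. □

*Proof of Lemma 2.* For a nonnegative, finitely supported $Q$ and an integer $t$, define
$$(T_vQ)(z,t)=\frac1{41}\begin{cases}\max_\pm Q(z\pm tv),&0\le t\le20,\\ \min_\pm Q(z\pm tv),&-20\le t<0,\end{cases}$$
with value zero for all other $t$. Pairing $t$ with $-t$ gives
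$$\sum_t(T_vQ)(z,t)=\frac1{41}\sum_{|t|\le20}Q(z+tv). \tag{11}$$
Thus $T_v$ preserves mass, and the observation applies to it in every old direction.

Let $Q$ be a distribution with $\Delta(Q,v)\le\tau$. Both the maximum and the minimum above differ from $Q(z)$ by at most $\sum_\pm|Q(z\pm tv)-Q(z)|$. The total variation distance from $T_vQ$ to the product of $Q$ with the uniform law on $\{-20,\dots,20\}$ is therefore at most
$$\frac1{41}\sum_{|t|\le20}2|t|\tau\le21\tau.$$
Consequently,
$$\Delta(T_vQ,(0,6))\le\tfrac6{41}+42\tau\le\tfrac16,\qquad|\mathbb E\,t|\le840\tau. \tag{12}$$

Set $Q_0=P$ and $Q_i=T_{(v_i,0)}Q_{i-1}$. By the observation, $\Delta(Q_{i-1},(v_i,0))\le\tau$ at each step. We claim that every $(y,w)\in\operatorname{supp}Q_i\subset\mathbb R^n\times\mathbb R^i$ satisfies
$$|\langle y,x\rangle|\le q(x)+\sum_{l\le i}w_l|\langle v_l,x\rangle|\qquad\text{for all }x. \tag{13}$$
This holds for $i=0$. If $w_i\ge0$, one of the points $(y\pm w_iv_i,w_1,\dots,w_{i-1})$ lies in $\operatorname{supp}Q_{i-1}$, and the triangle inequality gives (13). If $w_i<0$, both points do, and we use
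$$\max_\pm|\langle y\pm w_iv_i,x\rangle|=|\langle y,x\rangle|-w_i|\langle v_i,x\rangle|.$$
This proves the claim.

Let $R$ be the law of $w$ under $Q_m$. By (13), it is supported in the convex set
$$\mathcal W=\Big\{w:q(x)+\sum_iw_i|\langle v_i,x\rangle|\ge0\text{ for all }x\Big\}.$$
By (11), later steps do not change the law of $w_i$, so $|\overline R_i|\le840\tau$. Neither later steps nor taking a marginal increases shift distances. Hence (12) also gives $\Delta(R,6e_i)\le\frac16$.

It follows that $\Delta(R\otimes R,6(e_i,-e_i))\le\frac13$. Apply Lemma 1 to $R\otimes R$ and the vectors $(e_i,-e_i)$. We obtain $\varepsilon\in\{\pm1\}^m$ such that both $\overline R+\varepsilon$ and $\overline R-\varepsilon$ belong to $\mathcal W$. These two inclusions, with the bound on $\overline R$, prove the lemma. □

*Proof of Lemma 3.* We control translations by Fisher information, as do Smirnov and Vershynin [19]. Put $a=\sqrt2\,\omega$ and
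$$\varphi(t)=\begin{cases}1,&|t|\le a,\\ \cos^2\dfrac{\pi(|t|-a)}{2a},&a<|t|<2a,\\ 0,&|t|\ge2a.\end{cases}$$
This function is even, log-concave and $C^1$. On $(-2a,2a)$, let $V=-\log\varphi$. Then $V''\varphi$ equals $0$ for $|t|<a$, and $\pi^2/(2a^2)$ for $a<|t|<2a$.

Write $y(\xi)=\sum_i\xi_iv_i$, and give $\xi\in\mathbb R^m$ the probability density
$$f(\xi)\propto e^{-\|\xi\|^2/2}\prod_j\varphi(y_j(\xi)).$$
Fix $j$ such that $y_j$ is not identically zero. Its density is proportional to $\gamma\varphi\chi$. Here $\gamma$ is a centred normal density of variance at most $\nu^2$, and $\chi(t)$ is the standard Gaussian conditional expectation of $\prod_{j'\ne j}\varphi(y_{j'})$ given $y_j=t$.

Marginals of log-concave functions are log-concave [15]. So $\chi$ is even and log-concave, and hence nonincreasing in $|t|$. Also,
$$\int_{|t|>a}\gamma\le e^{-a^2/(2\nu^2)}=(2+B/\nu^2)^{-1}.$$
It follows that
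$$\mathbb E\,V''(y_j)\le\frac{\pi^2}{2a^2}\,\frac{\int_{|t|>a}\gamma\chi}{\int_{|t|\le a}\gamma\chi}\le\frac{\pi^2}{2a^2}\,\frac{\int_{|t|>a}\gamma}{\int_{|t|\le a}\gamma}\le\frac{\pi^2\nu^2}{2a^2B}\le\frac{\pi^2}{4B\log2}<\frac4B.$$

On a line parallel to $e_i$, the set where $f>0$ is an interval, and $\partial_if$ tends to zero at its ends. Integration by parts therefore gives
$$\int_{f>0}\frac{(\partial_if)^2}f=\mathbb E\big[-\partial_i^2\log f\big]=1+\sum_jv_{ij}^2\,\mathbb E\,V''(y_j)<5.$$
By the Cauchy–Schwarz inequality, $\int|\partial_if|<\sqrt5$. Put $\xi'=\frac{\sqrt5}{2\tau}\xi$. The laws of $\xi'$ and $\xi'+e_i$ are at total variation distance less than $\tau$, and
$$\|y(\xi')\|_\infty\le\sqrt{10}\,\omega/\tau.$$

It remains to obtain finite support. Condition $\xi'$ on a ball so large that these distances remain below $\tau$. Then round it to the grid $M^{-1}\mathbb Z^m$, where $M$ is a large integer, and let $P$ be the law of the image under $y$. Rounding commutes with translation by $e_i$, and $y(e_i)=v_i$. Hence $\Delta(P,v_i)\le\tau$. For large $M$, the support of $P$ lies in the required cube. □

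*Proof of Lemma 4.* We use the following case of a theorem of Wanless and Wood [22, Theorem 3], which rests on a counting argument of Rosenfeld [17]. Let $\beta\ge1$, and let $\mathcal E$ be a family of finite subsets of $F$, each with at least two elements. If
$$\sum_{E\in\mathcal E:\ i\in E}\beta^{1-|E|}\le1\qquad\text{for every }i\in F, \tag{14}$$
then $F$ has a colouring with $\lceil2\beta\rceil$ colours in which no member of $\mathcal E$ is monochromatic. The countable case follows from the finite case by compactness.

For $j\in F$ and $\ell\ge0$, put
$$J_j=\{i:|H_{ij}|>\gamma\},\qquad J_{j\ell}=\{i:2^{-\ell-1}\gamma<|H_{ij}|\le2^{-\ell}\gamma\},\qquad n_{j\ell}=|J_{j\ell}|,$$
and
$$k_\ell=\Big\lceil\frac{\log(2\cdot8^{\ell+1}D)}{\log\lambda}\Big\rceil,\qquad m_{j\ell}=k_\ell+\Big\lfloor\frac{e\lambda n_{j\ell}}\beta\Big\rfloor.$$
Let $\mathcal E$ consist of

1. the pairs $\{i,j\}$ with $i\in J_j$;
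2. the subsets of size $k+1$ of each $J_j$;
3. the subsets of size $m_{j\ell}+1$ of each $J_{j\ell}$.

If $\mu\le\gamma$, there are no sets of the first two types. Otherwise, $|J_j|\le D$, and each $i$ belongs to at most $D$ sets $J_j$. These two types then contribute at most $D/\beta+D^{k+1}/\beta^k\le\frac12$ to (14).

For the third type, abbreviate $m=m_{j\ell}$ and $n=n_{j\ell}$. Since $m\ge\max(k_\ell,e\lambda n/\beta)$, a given $J_{j\ell}$ contributes at most
$$\binom nm\beta^{-m}\le\Big(\frac{en}{m\beta}\Big)^m\le\lambda^{-k_\ell}\le\frac1{2\cdot8^{\ell+1}D}.$$
For each $\ell$, an index $i$ belongs to at most $4^{\ell+1}D$ sets $J_{j\ell}$. The total contribution is therefore at most $\sum_\ell2^{-\ell-2}=\frac12$. This proves (14).

Let $I$ be a colour class. Put the entries of $H_I$ of modulus greater than $\gamma$ into $L$. The first two types of forbidden sets give (i).

Column $j$ has at most $m_{j\ell}$ entries indexed by $I\cap J_{j\ell}$. Put $k_\ell$ of them into $L'$, or all of them if there are fewer, and put the rest into $A$. Each column of $L'$ has $\ell^1$-norm at most $\gamma\sum_\ell2^{-\ell}k_\ell\le\alpha$, which is (ii). Column $j$ of $A$ has squared $\ell^2$-norm at most
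$$\frac{e\lambda}\beta\sum_\ell n_{j\ell}4^{-\ell}\gamma^2\le\frac{4e\lambda B}\beta.$$
The row bound is inherited from $H$, so (iii) holds. □
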